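# Response Incentives and Counterfactual Fairness: A Counterexample, a Complete Criterion and Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Everitt et al. (2021) state that, in a finite single-decision model, a sensitive attribute has a response incentive exactly when every optimal policy is counterfactually unfair. We give a counterexample, using a confounded attribute and randomised tie-breaking, and a sound and complete graphical criterion for when the statement can fail in nondegenerate models. We then separate the two notions computationally. For models given by their tables, detecting a response incentive is PSPACE-complete, while deciding whether some optimal randomised policy is fair is EXP-complete. So no test that runs in polynomial space can repair the statement, unless PSPACE = EXP. Approximation is hard too. With unfairness measured in the worst decision context, it is PSPACE-hard to tell whether an optimal classifier can be almost fair or must have unfairness at least 1/2, even in an unconfounded, tree-shaped environment.

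## Introduction

Does an objective force an agent to be unfair? Everitt et al. (2021) approach this question through *response incentives*, which are present when every optimal policy reacts to interventions on a variable. Their graphical criterion says which diagrams admit such an incentive. Their Theorem 14 says that, in any particular model, a response incentive on a sensitive attribute is equivalent to all optimal policies being counterfactually unfair. Two examples suggest limits to this approach.

**Example 1 (Blank references).** A student's community $L$ is a fair coin, and determines their religion $A=L$. Their teacher's reference $W$ is *fail*, *pass* or blank with equal probability. If $A$ were different from $L$, a teacher who would have left the reference blank would write a uniformly random verdict instead. The grade agrees with the reference if there is one, and is a fair coin otherwise. A predictor sees only $W$ and is rewarded for accuracy.

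**Example 2 (Many records).** A student's race affects their school, which affects a long list of records. One record, the reference, carries all the information about the grade. When it is blank, the designer may use the other records to choose a prediction, and would like to choose as fairly as possible. The whole causal model is known.

In Example 1, an optimal predictor must copy a verdict. An intervention on $A$ can turn a blank into either verdict, so every optimal predictor responds to $A$. Yet the predictor that tosses a coin on blanks is counterfactually fair, since a random verdict and a coin toss give the same distribution of predictions. Theorem 14 is therefore false as stated. In Example 2 the theorem does hold, but we will see that applying it is intractable.

**Contributions.** We determine how far the link between response incentives and unfairness extends.

- *Benign response incentives.* We give a sound and complete graphical criterion for when a response incentive can coexist with a fair optimal policy (Theorem 6).
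- *Detecting response incentives.* This problem is PSPACE-complete, even in the setting of Example 2 (Theorem 8). The other three incentives of Everitt et al. can be detected in the counting hierarchy.
- *Detecting incentivised unfairness.* This problem is EXP-complete for exact fairness and for every fixed rational tolerance below 1 (Theorem 10). It therefore has no polynomial-time algorithm, unconditionally.
- *Approximation.* It is PSPACE-hard to distinguish incentivised unfairness near 0 from incentivised unfairness at least 1/2 (Theorem 12). Polynomial space suffices, and 1/2 cannot be raised unless the counting hierarchy equals PSPACE.

**Applicability.** All results concern finite, nondegenerate models with one decision and randomised policies. As in Kusner et al. (2017), fairness is required in every context of positive probability. Our counterexamples do not affect the four graphical criteria of Everitt et al., or their grade prediction example.

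## Setup

### Structural Causal Influence Models

A *causal influence diagram* (CID) is a directed acyclic graph with structure nodes, childless utility nodes and, in this paper, one decision $D$. A *structural causal influence model* (SCIM) adds finite domains and independent finite exogenous variables, one per node. It also makes each node other than $D$ a function of its parents and its exogenous variable. We write $\varepsilon$ for an exogenous setting, $\mathcal U$ for the sum of the utility nodes, and subscripts for interventions. A node counts as its own ancestor and descendant, and a directed path $V\dashrightarrow V'$ may have length zero.

The parents $\mathbf O$ of $D$ are the *observations*, and their joint values are *contexts*. A policy chooses $d$ in context $o$ with probability $\pi(d\mid o)$, using private noise. Let $\mathrm{Opt}(o)$ be the set of decisions maximising $\mathbb E[\mathcal U_d\mid o]$, or all decisions if $\Pr(o)=0$. A policy is optimal exactly when each $\pi(\cdot\mid o)$ is supported on $\mathrm{Opt}(o)$. For binary decisions, we abbreviate $\pi(1\mid o)$ to $\pi(o)$.

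We allow arbitrary probabilities $\pi(d\mid o)$, whereas Everitt et al. fix the private noise as part of the model. All our counterexamples and hardness results also hold in their convention, with a fair six-sided die as the noise.

The sensitive attribute $A$ is a structure node that does not descend from $D$. All models are assumed *nondegenerate*: every exogenous value and every value of $A$ has positive probability. As the input to an algorithm, a SCIM is given by its function tables, with rational probabilities and utilities written in binary.

### Responses and Fairness

**Definition 1** (Response incentive; Everitt et al. 2021). A policy *responds* to $A$ if $D_a(\varepsilon)\ne D(\varepsilon)$ for some $a$ and $\varepsilon$. There is a *response incentive* on $A$ if every optimal policy responds to $A$.

For $\Pr(o,a)>0$, let $K(o'\mid o,a,a')=\Pr(\mathbf O_{a'}=o'\mid \mathbf O=o,A=a)$.

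**Definition 2** (Unfairness). The *unfairness* of a policy is
$$
\mathrm{unf}(\pi)=\max\Big|\pi(d\mid o)-\sum_{o'}K(o'\mid o,a,a')\,\pi(d\mid o')\Big|,\tag{1}
$$
where the maximum is over all $d$, $a'$ and $(o,a)$ with $\Pr(o,a)>0$. The *incentivised unfairness* $\nu$ of a model is the minimum of $\mathrm{unf}(\pi)$ over optimal policies.

The sum in (1) equals $\Pr_\pi(D_{a'}=d\mid o,a)$. So $\mathrm{unf}(\pi)=0$ is the counterfactual fairness of Kusner et al. (2017), and we then call $\pi$ *fair*. Positive tolerances were considered by Wu, Zhang and Wu (2019). Theorem 14 of Everitt et al. asserts that there is a response incentive if and only if $\nu>0$.

The *counterfactual graph* is the undirected graph on contexts that joins $\mathbf O(\varepsilon)$ to $\mathbf O_a(\varepsilon)$ for all $\varepsilon$ and $a$.

**Lemma 3.** *There is no response incentive on $A$ if and only if, in each component of the counterfactual graph, the sets $\mathrm{Opt}(o)$ have a common element. In that case $\nu=0$.*

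*Proof.* Take an optimal policy that does not respond, and fix a value of its noise. The resulting decision function is optimal and constant on components. Conversely, choosing a common element for each component gives an optimal policy that does not respond, and this policy is fair. ∎

## Benign Response Incentives

Lemma 3 confirms one direction of Theorem 14. We now ask where the other direction fails.

**Definition 4** (Benign response incentive). A response incentive on $A$ is *benign* if $\nu=0$. A CID *admits* one if some compatible nondegenerate SCIM has one.

Let $\Omega=(\mathbf O_a)_{a\in\mathrm{dom}(A)}$ list the contexts that an individual would have under each value of the attribute. A model has *overlap* if, for all $\varepsilon$ and $a$, there is an $\varepsilon'$ with $\Omega(\varepsilon')=\Omega(\varepsilon)$ and $A(\varepsilon')=a$. Since $\Omega$ does not depend on the exogenous variable of $A$, overlap holds whenever $A$ can take every value for every setting of its parents. In particular, it holds when $A$ has no parents.

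**Lemma 5.** *Let $\pi$ be fair.*

1. *The support of $\pi(\cdot\mid\mathbf O(\varepsilon))$ depends on $\varepsilon$ only through $\Omega(\varepsilon)$.*
2. *Under overlap, $\pi$ is constant on each component of the counterfactual graph.*

*Consequently, under overlap there is a response incentive if and only if $\nu>0$.*

*Proof.* Suppose that $\Omega(\varepsilon)=\Omega(\varepsilon')$. Let $(o,a)$ and $(o',a')$ be the values of $(\mathbf O,A)$ in these two settings. Then $o'=\mathbf O_{a'}(\varepsilon')=\mathbf O_{a'}(\varepsilon)$, so $K(o'\mid o,a,a')>0$. By fairness, $\pi(\cdot\mid o)$ is a mixture with positive weight on $\pi(\cdot\mid o')$. The same holds with the roles exchanged, which proves part 1.

Under overlap, every edge of the counterfactual graph joins such a pair $o,o'$. Fix $d$ and a component, and let $o$ maximise $\pi(d\mid o)$ there. Each neighbour has positive weight in an average, over that component, which equals the maximum. So the neighbours attain the maximum too, and part 2 follows by connectedness. The final claim follows from Lemma 3. ∎

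The published proof of Theorem 14 infers that a fair policy has the same support at $\mathbf O(\varepsilon)$ and $\mathbf O_a(\varepsilon)$. Without overlap, only one inclusion follows. In Example 1, the support at a blank is the union of the supports at the two verdicts.

To state the criterion, let $\mathbf O^-$ be the observations that do not descend from $A$, and $\mathbf O^+$ those that are proper descendants of $A$. A path is *active* given $\mathbf O^-$ if each collider has a descendant in $\mathbf O^-$ and no other node of the path is in $\mathbf O^-$.

**Theorem 6** (Benign response incentive criterion). *A single-decision CID admits a benign response incentive on $A$ if and only if both of the following hold.*

1. *Some proper ancestor of $A$ has a directed path to an observation, and this path avoids $A$.*
2. *Some path from a node of $\mathbf O^+$ to a utility descendant of $D$ is active given $\mathbf O^-$, avoids $D$, and never steps from a child of $A$ to $A$.*

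*Proof.* Appendix B.1 proves completeness. For soundness, suppose first that condition 1 fails. Then $A$ and $\Omega$ depend on disjoint sets of exogenous variables. Every value of $A$ occurs, so there is overlap, and Lemma 5 applies.

Now suppose that condition 2 fails. Fix $d$ and form a twin network (Balke and Pearl 1994) as follows. Delete $D$, substituting $d$ for it, and draw the exogenous variables as nodes. For each proper descendant $V$ of $A$ that does not descend from $D$, add a copy $V^\dagger=(V_a)_a$. Its parents are the exogenous variable of $V$ and the parents of $V$ other than $A$, with copies used where they exist.

We claim that $\mathbf O^-$ d-separates the copies of $\mathbf O^+$ from the utility descendants of $D$. Suppose there were an active path, starting at $W^\dagger$. None of its colliders is a copy or a descendant of $A$. Since the children of copies are copies, the path first climbs against the arrows through copies and then leaves them for good. It leaves through an exogenous variable or a non-descendant of $A$. If it later reaches a descendant of $A$, it arrives along an arrow and follows the arrows from then on.

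Identify each copy with its original, and drop the exogenous node if there is one. If the initial climb meets the rest of the path, join the two at the meeting point closest to $W$. The result is a path satisfying condition 2, which proves the claim.

Let $\mathcal U^D$ be the sum of the utility descendants of $D$, and let $q(\mathbf O^-,d)=\mathbb E[\mathcal U^D_d\mid\mathbf O^-]$. As d-separation implies conditional independence (Pearl 2009), we have $\mathbb E[\mathcal U^D_d\mid\Omega]=q(\mathbf O^-,d)$.

Suppose that $\pi$ is fair and optimal. Order the decisions, and choose the least element of the support of $\pi$ in each context. This is again optimal, and by Lemma 5 the chosen decision is a function $h(\Omega)$. It attains
$$
\sum_d\mathbb E\big[\mathbf 1[h(\Omega)=d]\;\mathcal U^D_d\big]=\mathbb E\big[q(\mathbf O^-,h(\Omega))\big]\le\mathbb E\big[\max_d q(\mathbf O^-,d)\big].
$$
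Some optimal policy therefore reads only $\mathbf O^-$, so there is no response incentive. ∎

In Example 1, the edge $L\to W$ meets condition 1, and the path from $W$ through the grade to the utility meets condition 2. In Example 2, race has no parents, so a response incentive does imply unfairness.

## Detecting Response Incentives

A graphical criterion tells us whether an incentive is possible. One might hope to improve on it by using the model's tables to decide whether the incentive is present. We test this hope on a formal version of Example 2.

**Definition 7** (Tree classifier). A *tree classifier* is a SCIM whose structure nodes form a directed tree, rooted at an unobserved fair coin $A$. One observation $W\in\{0,1,*\}$ has an unobserved child $Y$, which is a leaf of the tree. It equals $W$ if $W\ne *$, and is a fair coin otherwise. The decision is binary, and the utility is the accuracy $\mathbf 1[D=Y]$.

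A *confounded tree classifier* has one more unobserved node: a fair coin $L$ with edges to $A$ and to one child of $A$, where now $A=L$.

Ordinary reasoning in these models is easy. A policy is optimal exactly when it copies $W$ in every context of positive probability with $W\ne *$. Each probability $K(o'\mid o,a,a')$ can be found in polynomial time by passing messages along the tree.

**Theorem 8** (Complexity of response incentives). *Deciding whether a single-decision SCIM has a response incentive on $A$ is PSPACE-complete. It is PSPACE-hard for tree classifiers.*

*Proof.* Appendix B.2 proves hardness. By enumerating exogenous settings, we can compute $\mathrm{Opt}(o)$ and test adjacency in the counterfactual graph in polynomial space. By Savitch's theorem, we can also test connectivity. By Lemma 3, it remains to search for a context that is connected, for each $d$, to some $o'$ with $d\notin\mathrm{Opt}(o')$. ∎

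This sets response incentives apart from the other concepts of Everitt et al. Recall that the counting hierarchy $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots$ is contained in PSPACE (Wagner 1986). Integer functions computable in polynomial time with a CH oracle are closed under sums and maxima over exponentially many arguments.

**Proposition 9.** *In a single-decision SCIM, positive value of information and positive value of control can be decided in CH. So can the presence of an instrumental control incentive, for a given context and alternative decision.*

*Proof.* Clear denominators. The attainable utility is
$$
\sum_o\max_d\sum_\varepsilon \Pr(\varepsilon)\,\mathbf 1[\mathbf O(\varepsilon)=o]\;\mathcal U_d(\varepsilon).
$$
Value of information compares two such expressions. Value of control adds a maximum over replacement tables for one node. An instrumental control incentive on $X$ requires $\mathbb E_\pi[\mathcal U_{X_d}-\mathcal U\mid o]\neq0$ for all optimal $\pi$. This quantity is linear in $\pi(\cdot\mid o)$, so we check that it has the same strict sign at each decision in $\mathrm{Opt}(o)$. ∎

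## Detecting Incentivised Unfairness

Could a modified response incentive capture unfairness in every model? The next result restricts what such a modification could look like.

**Theorem 10** (Complexity of incentivised unfairness). *For each fixed rational $\tau\in[0,1)$, deciding whether a single-decision SCIM has $\nu\le\tau$ is EXP-complete. Hardness holds for confounded tree classifiers when $\tau=0$, and for tree classifiers when $\tau>0$.*

*Proof.* Appendix B.3 proves hardness. Optimality and the bound $\mathrm{unf}(\pi)\le\tau$ are linear constraints on the numbers $\pi(d\mid o)$. This linear program can be written down and solved in exponential time. ∎

**Corollary 11.** *No polynomial-time algorithm decides whether all optimal policies of a SCIM are counterfactually unfair. Unless PSPACE = EXP, no condition checkable in polynomial space is equivalent to this property.*

*Proof.* Apply Theorem 10 with $\tau=0$. The time hierarchy theorem gives P ≠ EXP. ∎

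In particular, unless PSPACE = EXP, Theorem 14 cannot be repaired by transforming the model in polynomial time and then testing for any of the four incentives.

## Approximating Incentivised Unfairness

A designer may be content to know whether the incentivised unfairness is negligible or severe. Even this is hard, and no confounding is needed.

**Theorem 12** (Hardness of approximation). *Fix a rational $\delta\in(0,1/2)$. It is PSPACE-hard to distinguish the following two kinds of tree classifier, both of which have optimal accuracy at least $1-\delta$.*

- *(a) Some deterministic optimal policy has unfairness at most $\delta$.*
- *(b) Every optimal policy has unfairness at least $1/2$, and every policy $\pi$ has accuracy at most $\frac12+2\,\mathrm{unf}(\pi)+\delta$.*

Appendix B.4 contains the proof. Its idea is to run an interactive proof repeatedly, restarting after each acceptance. If the prover can always win, this process has a stationary distribution. We use it to build two groups of individuals who need opposite decisions but whose counterfactual contexts have the same distribution. If the prover cannot win, a bounded potential falls in expectation at every step. A classifier can then tell the groups' counterfactual contexts apart by averaging that potential over many records.

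Both the complexity class and the constant 1/2 are tight, in the following sense.

**Proposition 13.**

1. *In a single-decision SCIM, $\nu$ can be approximated to any fixed additive error in polynomial space.*
2. *For binary decisions, the optimal policy $\pi^c$ that breaks every tie with a fair coin has $\nu\le\mathrm{unf}(\pi^c)\le(1+\nu)/2$. Hence, for fixed $\theta>(1+\delta)/2$, the cases $\nu\le\delta$ and $\nu\ge\theta$ can be distinguished in CH.*

*Proof.* Appendix B.5 proves part 1. For part 2, consider one term of (1). If $o$ is a tie, the term for $\pi^c$ is at most $1/2$. If $\mathrm{Opt}(o)=\{b\}$, let $p$ be the $K$-probability of the contexts with $\mathrm{Opt}(o')=\{1-b\}$. Every optimal policy has unfairness at least $p$, so $p\le\nu$. The term for $\pi^c$ is at most $p+(1-p)/2\le(1+\nu)/2$. Finally, once denominators are cleared, comparing $\mathrm{unf}(\pi^c)$ with a rational takes a fixed number of nested sums and maxima. ∎

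In Example 2, the records other than the reference are useless for accuracy, and the minimal reduction of Everitt et al. deletes their links to the decision. Yet in case (a) they make near-perfect fairness free, while in case (b) a nearly fair classifier does little better than guessing.

## Related Work

**Incentives.** The equivalence studied here appears in Carey et al. (2020) and Everitt et al. (2021). Our completeness proof adapts the latter's device of passing random values along an active path and revealing their differences at colliders. Later work on complete criteria has treated value of information with several decisions (van Merwijk, Carey and Everitt 2022; Carey, Lee and Evans 2024). We know of no published counterexample to the equivalence, or classification of the complexity of either side.

**Counterfactual fairness.** Veitch et al. (2021) describe the counterfactually invariant functions, and Lemma 3 is a finite version of that description. Fawkes and Evans (2023) show that invariance in distribution is weaker than almost sure invariance, and that the two agree for deterministic predictors. They compare properties of one variable, whereas a benign response incentive requires *every* optimal policy to violate invariance.

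Wu, Zhang and Wu (2019) and Nilforoshan et al. (2022) find fair policies by linear programming over an explicit list of contexts. The latter also use the Markov chain argument behind Lemma 5(2). Theorem 10 shows that exponential time cannot in general be avoided when the input is the causal model itself.

**Complexity of causal reasoning.** Han, Chen and Darwiche (2022) show that two-world counterfactual queries remain tractable at bounded treewidth. Our hard instances lie in this regime. Dörfler et al. (2024) prove NEXP-completeness for counterfactual satisfiability, where the model is unknown. Berker et al. (2026) study the complexity of the largest possible value of information in extensive-form problems.

**Proof techniques.** We encode machines by local rules as in Bylander (1994), and use the undirected reachability argument of Lewis and Papadimitriou (1982). Lemma 15 is a succinct form of the P-hardness of linear programming (Dobkin, Lipton and Reiss 1979). Theorem 12 is close in spirit to the one-round refereed games for PSPACE of Feige and Kilian (1997), and uses the standard duality between stationary distributions and potentials in Markov decision processes. Our approximation algorithm runs multiplicative weights (Freund and Schapire 1999) in polynomial space, an approach also taken by Gutoski and Wu (2013).

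## Discussion and Conclusion

The absence of a response incentive always guarantees a fair optimal policy. Its presence guarantees unfairness under overlap, and Theorem 6 identifies the diagrams in which no such assumption is needed. Going from a graphical warning to a verdict on a particular model is PSPACE-complete for response incentives and EXP-complete for unfairness.

These are worst-case results. The counterexamples need both ties and a failure of overlap. The hard instances use specially chosen structural functions, some domains of polynomial size, and contexts of very small probability. We make no claim about unfairness averaged over the population, whose complexity is a natural next question.

## References

- Balke, A.; and Pearl, J. 1994. Probabilistic evaluation of counterfactual queries. *AAAI*.
- Berker, R. E.; Anagnostides, I.; Tewolde, E.; Zhang, B. H.; Sandholm, T.; and Conitzer, V. 2026. What you earn from what you learn: Characterization and complexity of the value of information. arXiv:2610.19488.
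- Bylander, T. 1994. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69.
- Carey, R.; Langlois, E.; Everitt, T.; and Legg, S. 2020. The incentives that shape behaviour. arXiv:2001.07118.
- Carey, R.; Lee, S.; and Evans, R. J. 2024. Toward a complete criterion for value of information in insoluble decision problems. *TMLR*.
- Chandra, A.; Kozen, D.; and Stockmeyer, L. 1981. Alternation. *JACM* 28.
- Dobkin, D.; Lipton, R.; and Reiss, S. 1979. Linear programming is log-space hard for P. *Information Processing Letters* 8.
- Dörfler, J.; van der Zander, B.; Bläser, M.; and Liśkiewicz, M. 2024. From probability to counterfactuals: The increasing complexity of satisfiability in Pearl's causal hierarchy. arXiv:2405.07373.
- Everitt, T.; Carey, R.; Langlois, E.; Ortega, P.; and Legg, S. 2021. Agent incentives: A causal perspective. *AAAI*.
- Fawkes, J.; and Evans, R. J. 2023. Results on counterfactual invariance. arXiv:2307.08519.
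- Feige, U.; and Kilian, J. 1997. Making games short. *STOC*.
- Freund, Y.; and Schapire, R. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29.
- Gutoski, G.; and Wu, X. 2013. Parallel approximation of min-max problems. *Computational Complexity* 22.
- Han, Y.; Chen, Y.; and Darwiche, A. 2022. On the complexity of counterfactual reasoning. arXiv:2211.13447.
- Kusner, M.; Loftus, J.; Russell, C.; and Silva, R. 2017. Counterfactual fairness. *NeurIPS*.
- Lewis, H.; and Papadimitriou, C. 1982. Symmetric space-bounded computation. *Theoretical Computer Science* 19.
- Nilforoshan, H.; Gaebler, J.; Shroff, R.; and Goel, S. 2022. Causal conceptions of fairness and their consequences. *ICML*.
- Pearl, J. 2009. *Causality*. 2nd edition. Cambridge University Press.
- Shamir, A. 1992. IP = PSPACE. *JACM* 39.
- van Merwijk, C.; Carey, R.; and Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. *AAAI*.
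- Veitch, V.; D'Amour, A.; Yadlowsky, S.; and Eisenstein, J. 2021. Counterfactual invariance to spurious correlations. *NeurIPS*.
- Wagner, K. 1986. The complexity of combinatorial problems with succinct input representation. *Acta Informatica* 23.
- Wu, Y.; Zhang, L.; and Wu, X. 2019. Counterfactual fairness: Unidentification, bound and algorithm. *IJCAI*.

## A. Proof Preliminaries

**Rules.** Consider strings of finite-valued features $X^1,\dots,X^n$. A *rule* $p\to p'$ consists of two assignments to the same set $I$ of features, and a positive rational weight. It rewrites $x$ to $x'$ if $x_I=p$, $x'_I=p'$, and the strings agree outside $I$. A *loop* is a rule $p\to p$. For a list $R$ of rules, let $\omega_R(x,x')$ be the total weight of the rules that rewrite $x$ to $x'$.

**Lemma 14.** *Given $R$, one can construct in polynomial time independent variables $T,E^1,\dots,E^n$ and tables $g^i$ with the following property. The "left string" $(g^i(0,T,E^i))_i$ and the "right string" $(g^i(1,T,E^i))_i$ have joint distribution proportional to $\omega_R$.*

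*Proof.* Let $T$ select a rule with probability proportional to its weight times $\prod_{i\notin I}|\mathrm{dom}(X^i)|$. Let $E^i$ be uniform on $\mathrm{dom}(X^i)$. Inside $I$, the two strings take the values $p$ and $p'$. Outside $I$, both take the values $E^i$. Each rewriting made by a rule then has probability proportional to that rule's weight. ∎

When $W$ is among the features, $R$ defines a tree classifier $\mathcal M(R)$. The attribute has one child $Z=(A,T)$, whose children are the observations $X^i=g^i(Z,E^i)$. Given the context $o$, the context under the other value of the attribute is distributed in proportion to $\omega_R(o,\cdot)$ if $A=0$, and to $\omega_R(\cdot,o)$ if $A=1$.

**Machines.** We use one-tape machines with $n$ cells, where $n$ is polynomial in the input length. A head that would leave the tape stays put. Configurations are strings in $\Sigma^n$ for a fixed alphabet $\Sigma$, in which the cell under the head also records the state. A string is *valid* if it has exactly one head. We write $s^{\rm init}$ for the initial configuration. Machines clear their tape and park their head before accepting, so there is one accepting configuration $s^{\rm acc}$.

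A *window* is an assignment to one cell and its neighbours, with a head in that cell and in neither neighbour. There are $O(n)$ windows. Each move rewrites a window, and preserves the number of heads in any string to which it is applied.

We use two published results. In both, each non-halting configuration may be taken to have two successors, possibly equal.

- **Alternation** (Chandra, Kozen and Stockmeyer 1981). Every language in EXP is decided by an alternating machine in polynomial space.
- **Interactive proofs** (Shamir 1992). Every language in PSPACE has a public-coin interactive proof with perfect completeness. That is, it has a polynomial-time machine in which each successor is chosen either by a prover or by a fair coin, according to the state. The best acceptance probability is 1 for inputs in the language and at most $1/2$ for other inputs.

## B. Proofs

### B.1 Benign Response Incentive Criterion

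Assume conditions 1 and 2 of Theorem 6. Take the path from condition 2, and shorten it to start at its last node $W$ in $\mathbf O^+$. It has the form
$$
W\dashleftarrow S^0\dashrightarrow C^1\dashleftarrow S^1\;\cdots\;C^k\dashleftarrow S^k\dashrightarrow U .
$$
No collider $C^j$ descends from $A$. Hence $W=S^0$ only if the path is directed. If $A$ is on the path, it is entered along an arrow, so it lies strictly after $S^k$. The non-colliders other than $W$ and $A$ are unobserved.

To *forward* a value along a directed path, give each interior node a new coordinate that copies it. The last node can read the value, and stores it only if we say so. Each node is the tuple of its coordinates, so overlapping paths do not interfere. Nodes without a role are constant.

Let $\Gamma$ be a cyclic group, specified below. Each $S^j$ draws a uniform $s^j\in\Gamma$ and forwards it along its segments of the path. Each collider stores $c^j=s^j-s^{j-1}$ and forwards it to a node of $\mathbf O^-$, which stores it. These last routes contain no descendant of $A$. Put $\ell=s^0$ and $c=\sum_jc^j$. Then $s^k=\ell+c$, and $\ell$ is independent of $(c^1,\dots,c^k)$.

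Forward the decision $D\in\{0,1\}$ to $U$, and forward the value $a$ of $A$ to $W$. The node $W$ has a private fair bit $r$. It stores $a$ and a symbol $w$, defined below.

*Case 1: $A$ is not on the path.* Take $\Gamma=\mathbb Z_2$. The ancestor from condition 1 draws a fair bit $\lambda$. It forwards $\lambda$ to $A$, whose value is $\lambda$. It also forwards $\lambda$ along the route avoiding $A$ to an observation, which stores it. Set
$$
w=\begin{cases}*&\text{if }a=0\text{ and }r=1,\\ \ell+r&\text{otherwise,}\end{cases}
\qquad U=\mathbf 1[D=s^k].
$$
If $W=S^0$, we make one change. The node $W$ keeps $\ell$ as private noise and forwards $(a,w)$ to $U$, and $U=\mathbf 1[a=0\text{ and }D=w]$.

With or without an intervention on $A$, the context determines and is determined by $(\lambda,c^1,\dots,c^k,a,w)$. Without intervention, $a=\lambda$. If $\lambda=0$ and $w\ne *$, then $r=0$, and the only optimal decision is $w+c$. In the other contexts of positive probability, $\ell$ is conditionally uniform and both decisions are optimal.

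So it is optimal to choose $w+c$ when $\lambda=0$ and $w\ne *$, and to toss a coin otherwise. This policy is fair. When $\lambda=1$, it tosses a coin under every intervention. When $\lambda=0$ and $w\ne *$, setting $A=1$ leaves $w$ unchanged. When $w=*$, setting $A=1$ makes $w$ uniform.

For $\lambda=0$ and all $c^j=0$, the following values of $(a,w)$ form a path in the counterfactual graph:
$$
(0,0),\ (1,0),\ (0,*),\ (1,1),\ (0,1).
$$
Its ends require opposite decisions, so Lemma 3 gives a response incentive.

*Case 2: $A$ is on the path.* Then $W\ne S^0$, by acyclicity. Take $\Gamma=\mathbb Z_5$. The only coordinate of $A$ is its copy of $s^k$, so without intervention $a=\ell+c$. Set
$$
w=\begin{cases}r&\text{if }a=2\text{ and }\ell=3,\\ \ell&\text{otherwise,}\end{cases}
\qquad U=\mathbf 1[D=a].
$$
The context amounts to $(c^1,\dots,c^k,a,w)$. Optimality requires $D=a$ when $a\in\{0,1\}$, and nothing else.

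Choose $D=1$ with probability $v_c(w)$, where $v_c(-c)=0$ and $v_c(1-c)=1$. The only consecutive residues in $\{0,1,3\}$ are $0$ and $1$. For $c\ne0$, we can therefore extend $v_c$ to a 0/1-valued function that is constant on $\{0,1,3\}$. Then $v_c(w)=v_c(\ell)$ under every intervention, so the policy is optimal and fair in these contexts.

For $c=0$, put $v_0(3)=1/2$ and $v_0(2)=v_0(4)=0$. Without intervention $a=w=\ell$, so the policy is optimal. An intervention changes $w$ only if $\ell=3$ and $A$ is set to $2$. In that event, the probability of $D=1$ is $(v_0(0)+v_0(1))/2=v_0(3)$. So the policy is fair.

With all $c^j=0$, the following values of $(a,w)$ form a path in the counterfactual graph:
$$
(0,0),\ (2,0),\ (3,3),\ (2,1),\ (1,1).
$$
Again its ends require opposite decisions. In both cases $A$ is uniformly distributed, and the model is nondegenerate. ∎

### B.2 Hardness of Response Incentives

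Take a deterministic polynomial-space machine that halts on every input and decides a PSPACE-complete language. The features are $W$ and the $n$ cells. Use the following rules, each of weight 1:

- $(*,p)\to(*,p')$ for each move, where $p$ is a window and $p'$ its replacement;
- $(0,s^{\rm init})\to(*,s^{\rm init})$;
- $(*,s^{\rm acc})\to(1,s^{\rm acc})$.

Apart from self-loops, the edges of the counterfactual graph of $\mathcal M(R)$ are the rewritings. The only contexts with a unique optimal decision are $(0,s^{\rm init})$ and $(1,s^{\rm acc})$. By Lemma 3, there is a response incentive exactly when these two are connected.

The component of $(0,s^{\rm init})$ contains only valid configurations, so each of its vertices has at most one outgoing rewriting. Adjacent vertices therefore lead to the same terminal vertex, and the component has only one terminal vertex. Since $(1,s^{\rm acc})$ is terminal, it lies in this component exactly when the machine accepts. ∎

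### B.3 Hardness of Incentivised Unfairness

Give each string $u$ of features a variable $v(u)\in[0,1]$. A *clause* $(b;p_1,\dots,p_k)$ consists of a bit $b$ and $k\in\{1,2,3\}$ assignments to the same set of features. For every assignment $r$ to the remaining features, it requires
$$
\sum_{j=1}^k|v(p_jr)-b|\le k-1.\tag{2}
$$

**Lemma 15.** *It is EXP-hard to distinguish lists of clauses that have a 0/1 solution from lists that have no solution in $[0,1]$.*

*Proof.* Take an alternating polynomial-space machine for an EXP-complete language. The *accepted* configurations form the least set that contains $s^{\rm acc}$, each existential configuration with an accepted successor, and each universal configuration with both successors accepted.

Use strings $(\sigma,s)\in\{+,-\}\times\Sigma^n$ and the following clauses, where $p'$ and $p''$ are the two successors of the window $p$:

- $(1;(+),(-))$, which assigns only the sign;
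- $(1;(+,s^{\rm acc}))$ and $(0;(+,s^{\rm init}))$;
- $(0;(-,p),(+,p'),(+,p''))$ for each universal window $p$;
- $(0;(-,p),(+,p'))$ and $(0;(-,p),(+,p''))$ for each existential window $p$.

Every solution has $v(+,s)=1$ for all accepted $s$, by induction. Indeed, the values at the accepted successors force $v(-,s)=0$, and the first clause then forces $v(+,s)=1$. So there is no solution if $s^{\rm init}$ is accepted.

Otherwise, let $v(+,s)=1$ if $s$ is accepted or invalid, and $0$ if not. Let $v(-,s)=1-v(+,s)$. The clauses in the first two items hold. A window clause holds at $s$ if $v(-,s)=0$. If $v(-,s)=1$, then $s$ is valid and not accepted, so the clause mentions a successor that is also valid and not accepted. That successor has value 0, and the clause holds again. ∎

Take a list of $m$ clauses. We build models whose contexts are triples $(W,\text{tag},u)$. The tags are $\mathsf{var}$, $\mathsf{pin}$, and two tags $C,C'$ for each clause $C$. A policy defines values $v(u)=\pi(*,\mathsf{var},u)$.

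*Case 1: $\tau>0$.* Put $\beta=\min(\tau,1-\tau)/3$. For each clause $C=(b;p_1,\dots,p_k)$, include rules from $(b,C,p_1)$ to the following targets.

| Target | Weight |
|---|---|
| $(*,\mathsf{var},p_j)$, for each $j$ | $\beta$ |
| $(1-b,\mathsf{pin},p_1)$ | $\tau-(k-1)\beta$ |
| $(b,C,p_1)$ | $1-\tau-\beta$ |

These weights are positive and sum to 1. Add loops of weight $m/\tau$ on $(*,\mathsf{var})$, $(0,\mathsf{pin})$ and $(1,\mathsf{pin})$, and form $\mathcal M(R)$. An optimal policy may choose $v$ freely, and copies $W$ in all other contexts of positive probability.

Consider a context tagged $\mathsf{var}$ or $\mathsf{pin}$. If $A=0$, an intervention leaves it unchanged. If $A=1$, its loop has weight $m/\tau$ and the other incoming rewritings have total weight at most $m$. It therefore changes with probability at most $\tau$, and its terms in (1) are at most $\tau$.

A context $(b,C,p_1r)$ is unchanged by intervention if $A=1$. If $A=0$, its term in (1) for $a'=1$ is
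$$
\beta\sum_j|v(p_jr)-b|+\tau-(k-1)\beta .
$$
This is at most $\tau$ exactly when (2) holds. So $\nu\le\tau$ if and only if the clauses have a solution.

*Case 2: $\tau=0$.* We use two lists $R_0$ and $R_1$. Both have loops of weight 1 on $(*,\mathsf{var})$, $(0,\mathsf{pin})$, $(1,\mathsf{pin})$ and each $(*,C')$. For each clause $C$:

- $R_0$ rewrites $(*,C,p_1)$ to each $(*,\mathsf{var},p_j)$ with weight 1;
- $R_1$ rewrites $(*,C,p_1)$ to $(b,\mathsf{pin},p_1)$ with weight 1 and, if $k>1$, to $(*,C',p_1)$ with weight $k-1$.

Let $A=L$ and $Z=(L,A,T^0,T^1)$, where $T^i$ selects a rule of $R_i$ as in Lemma 14. The observations are children of $Z$. They form the left string for $R_L$ if $A=L$, and the right string otherwise. Given $\mathbf O=o$ and $A=a$, the context $\mathbf O_{1-a}$ is then distributed in proportion to $\omega_{R_a}(o,\cdot)$.

For an optimal policy, the only nontrivial fairness constraints are
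$$
\frac1k\sum_jv(p_jr)\;=\;\pi(*,C,p_1r)\;=\;\frac{b+(k-1)\,\pi(*,C',p_1r)}{k}.
$$
The two policy values on the right occur in no other constraint. They can be chosen in $[0,1]$ exactly when (2) holds. So $\nu=0$ if and only if the clauses have a solution. A 0/1 solution needs only probabilities that are multiples of $1/6$. ∎

### B.4 Hardness of Approximation

**The repeated game.** Take an interactive proof for a PSPACE-complete language, using at most $n$ steps and $n$ cells. A *position* is a pair $y=(t,s)\in\{0,\dots,n\}\times\Sigma^n$. An *action* $e=(p;p',p'')$ consists of three assignments to the same coordinates of a position. It applies at positions that match $p$, and replaces $p$ by $p'$ or $p''$ with equal probability.

For each $t<n$ and each window, include the following actions, all of which advance the clock from $t$ to $t+1$:

- for a coin state, one action with the two successors;
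- for a prover state, one action for each successor, with $p'=p''$;
- for a halting state, one action that leaves the cells unchanged.

Add a reset action that takes $(n,s^{\rm acc})$ to $(0,s^{\rm init})$. There are polynomially many actions. Put $\kappa=1/(2n+2)$, and write $y'$ for the position that follows $y$.

**Lemma 16.**

1. *If the input is outside the language, there is a function $f$ from positions to $[-1,1]$ such that $f(y)-\mathbb E[f(y')]\ge\kappa$ for every position $y$ and applicable action.*
2. *If the input is in the language, there is a distribution on pairs $(e,y)$, with $e$ applicable at $y$, under which $y$ and $y'$ have the same law.*

*Proof.* Let $V(n,s)=\mathbf 1[s=s^{\rm acc}]$. For $t<n$, let $V(t,s)$ be the maximum of $\mathbb E[V(y')]$ over applicable actions, or 0 if there are none. Then $V(0,s^{\rm init})$ is the best acceptance probability.

For part 1, take $f(t,s)=V(t,s)-\kappa t$. For $t<n$, the inequality follows from the definition of $V$. At the reset, the fall is at least $1-\kappa n-\frac12=\kappa$.

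For part 2, play maximising actions from $(0,s^{\rm init})$. The process reaches $(n,s^{\rm acc})$ with certainty and then resets. Take the action and position at a uniformly random one of these $n+1$ steps. Since the process ends where it began, $y$ and $y'$ have the same law. ∎

**One block.** A *block* consists of a tag and a position. The tag is an action or one of $+,-,\circ,\bot$. We define two lists of rules on blocks.

- For each action $e=(p;p',p'')$, the list $R_1$ rewrites $(e,p)$ to $(+,p)$, $(-,p')$ and $(-,p'')$, with weights $\frac12$, $\frac14$ and $\frac14$.
- The list $R_0$ rewrites the tag $\circ$ to $+$ and to $-$, each with weight $\frac12$, leaving the position alone.

The possible left strings are the blocks $(e,y)$ with $e$ applicable at $y$ for $R_1$, and all blocks $(\circ,y)$ for $R_0$. Let $Q(\cdot\mid z)$ be the law of the right string given the left string $z$.

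**The model.** A context consists of $W$ and $m$ blocks, where $m=\lceil32\kappa^{-2}\ln(1/\delta)\rceil$. For $b\in\{0,1\}$, we name three kinds of context.

- The *anchor* $\alpha_b$ has $W=b$, and every block equal to a fixed block with tag $\bot$.
- A *$b$-test* has $W=b$, and a possible left string of $R_b$ in every block.
- A *sample* has $W=*$, and tag $+$ or $-$ in every block.

Let $N$ be the number of samples, and put $\eta=\delta^2/(8N)$. Both numbers have polynomially many bits. A random mode $G$ determines how $(\mathbf O_0,\mathbf O_1)$ is generated. Each of the first three rows below gives one mode for each $b$.

| Mode | Probability | $\mathbf O_0$ | $\mathbf O_1$ |
|---|---|---|---|
| anchor $b$ | $(1-\delta)/2$ | $\alpha_b$ | $\alpha_b$ |
| link $b$ | $\eta$ | $\alpha_b$ | $(b,\text{left strings})$ |
| test $b$ | $\eta$ | $(b,\text{left strings})$ | $(*,\text{right strings})$ |
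| idle | $\delta-4\eta$ | a uniform sample | the same sample |

In the link and test modes, each block independently generates its left and right strings from $R_b$, using Lemma 14.

This is realised by a tree classifier of polynomial size. The attribute has one child $Z^0=(A,G)$. Its children are $W$ and the nodes $Z^j=(Z^0,T^{j,0},T^{j,1})$ for $1\le j\le m$, where $T^{j,b}$ selects a rule of $R_b$. The features of block $j$ are children of $Z^j$, each with its own noise. Anchor modes have total probability $1-\delta$, so the optimal accuracy is at least $1-\delta$.

The table gives the effect of changing the attribute.

1. An anchor $\alpha_b$ stays fixed or becomes a $b$-test.
2. A $b$-test with $A=1$ becomes $\alpha_b$.
3. A $b$-test with $A=0$ and blocks $z^1,\dots,z^m$ becomes a sample with independent blocks of laws $Q(\cdot\mid z^j)$.
4. A sample stays fixed if $A=0$. If $A=1$, it changes with probability at most $2\eta N/(\delta-4\eta)\le\delta/2$.

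Every test has positive probability together with each value of $A$.

**Inputs outside the language.** Take $f$ from Lemma 16, and score a block by $F(\pm,y)=\pm f(y)$. Under $Q(\cdot\mid(e,y))$, the expected score is
$$
\tfrac12\big(f(y)-\mathbb E[f(y')]\big)\ge\kappa/2 .
$$
Under $Q(\cdot\mid(\circ,y))$, the expected score is 0.

Let the policy copy $W$ when $W\ne *$. On a sample, let it choose 1 exactly when the average score of the blocks is at least $\kappa/4$. This policy is deterministic and optimal. Its decision never changes in items 1 and 2, and changes with probability at most $\delta/2$ in item 4. In item 3, the $m$ scores are independent and lie in $[-1,1]$. By Hoeffding's inequality, the decision changes with probability at most $\exp(-m\kappa^2/32)\le\delta$. This proves (a).

**Inputs in the language.** Let $q_1$ be the distribution on pairs $(e,y)$ from Lemma 16, and let $\mu$ be the common law of $y$ and $y'$. Let $q_0$ be the law of $(\circ,y)$ with $y\sim\mu$. Applying $Q$ to either $q_0$ or $q_1$ gives the same law $\rho$: a uniform sign and an independent position drawn from $\mu$.

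Take any policy $\pi$, and put $\tau=\mathrm{unf}(\pi)$. Let $t_b$ be the mean of $\pi$ over $b$-tests whose blocks are drawn independently from $q_b$. Let $t_*$ be its mean over samples whose blocks are drawn independently from $\rho$. Averaging (1) over tests in items 2 and 3 gives
$$
|t_b-\pi(\alpha_b)|\le\tau,\qquad|t_b-t_*|\le\tau\qquad(b=0,1).
$$
If $\pi$ is optimal, then $t_b=b$, so $\tau\ge1/2$. For any $\pi$, we obtain $\pi(\alpha_1)-\pi(\alpha_0)\le4\tau$. Its accuracy is therefore at most
$$
\frac{1-\delta}{2}\big(1+\pi(\alpha_1)-\pi(\alpha_0)\big)+\delta\;\le\;\frac12+2\tau+\delta .
$$
This proves (b), and completes the proof of Theorem 12. ∎

### B.5 Approximation in Polynomial Space

Write $\mathrm{unf}(\pi)=\max_{i\le J}\phi_i(\pi)$, where the $\phi_i$ are the linear forms inside (1), taken with both signs. Here $\ln J$ is polynomial in the input size. Fix a negative power of two $\gamma\le1/4$. Round the coefficients to polynomially many binary places, so that each form changes by at most $\gamma$ on every policy. From now on, $\phi_i$ denotes the rounded form. Let $\nu'$ be the minimum of $\max_i\phi_i(\pi)$ over optimal policies, so that $|\nu'-\nu|\le\gamma$.

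For $t=1,\dots,H$, where $H=\lceil\gamma^{-2}\ln J\rceil$, define weights
$$
w_t(i)=\prod_{u<t}\big(1+\gamma\phi_i(\pi_u)\big).
$$
Let $\pi_t$ minimise $\sum_iw_t(i)\phi_i(\pi)$ over optimal policies. It can be found context by context, by taking the first decision in $\mathrm{Opt}(o)$ with the least coefficient.

The weighted average of $\phi_i(\pi_t)$ is at most $\nu'$, so $\sum_iw_{H+1}(i)\le Je^{\gamma\nu'H}$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we also have
$$
\ln w_{H+1}(i)\ge\gamma\sum_t\phi_i(\pi_t)-2\gamma^2H .
$$
The average $\bar\pi$ of the $\pi_t$ is an optimal policy, and these bounds give $\nu'\le\max_i\phi_i(\bar\pi)\le\nu'+3\gamma$. This maximum is within $4\gamma$ of $\nu$.

All weights and coefficient sums are dyadic rationals with polynomially many bits. The decision of $\pi_t$ in a given context can be computed in polynomial space, using recursive calls to earlier policies. The recursion has polynomial depth $H$, so the whole computation uses polynomial space. ∎
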